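# The Optimal Price of Asynchrony in Parallel Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the regret of parallel Gaussian process (GP) bandit optimization depends on the number of workers when the run time of an evaluation may be correlated with its result. For $Q+1$ workers whose jobs finish in the order they start, Takeno and Iwazaki (2026) bound the cost of parallelism for GP batched Thompson sampling (GP-BTS) by an additive term, and ask whether it can be reduced to $O(Q)$. We show that no algorithm achieves this for general asynchronous workers. For $T$ evaluations with run times in $[1,D]$, the optimal additive term for Matérn kernels is

$$\Theta\Big(Q\min\Big\{\ln D,\ \frac{\ln^2(T/Q)}{\ln\ln(T/Q)}\Big\}\Big).$$

For the squared exponential kernel it is $\Theta(Q\ln D)$ whenever $D$ is at most polynomial in $T/Q$. In contrast, GP-BTS can incur regret $\widetilde\Omega(QD)$.

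## 1 Introduction

GP bandit algorithms optimize an expensive function by fitting a kernel model to the evaluations made so far. They are often run asynchronously, so that a worker receives a new input as soon as it returns a result (Kandasamy et al., 2018). With $Q+1$ workers, each input is chosen while up to $Q$ results are missing.

Takeno and Iwazaki (2026) showed that, under noise, these missing results cost GP-BTS only an additive term. It is $O(Q\ln^{d+1}Q)$ for the squared exponential (SE) kernel and $\widetilde O(Q^{(2\nu+d)/(2\nu)})$ for Matérn kernels. They note that $\Omega(Q)$ is unavoidable and leave the optimal dependence on $Q$ open.

Their motivating example is a pool of asynchronous workers, and their formal model takes the missing results to be the $Q$ most recent ones. In a pool of workers, however, the missing results are the slow ones, and slowness can carry information. For example, a training run that diverges may end early while a successful run continues.

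We answer the question of Takeno and Iwazaki for such pools. Each job draws its result and its run time from a fixed joint distribution that depends only on its input. Equal run times give back their model. Our contributions, summarized in Table 1, are as follows:

- We prove that every algorithm pays an additive term that is superlinear in $Q$ when the run times have a wide range (Theorem 4.2). The main tool is Lemma 4.1, which converts elapsed time into regret.
- We give algorithms that match this term up to constants (Theorem 4.3). For Matérn kernels the bounds match for every range $D$. For the SE kernel they match when $D\le (T/Q)^{O(1)}$, and otherwise differ by at most a factor $\ln\ln(T/Q)$.
- We construct an instance with only two run times on which GP-BTS has nearly linear regret (Theorem 4.4). Thus the order of completion is an essential hypothesis in the theorem of Takeno and Iwazaki.

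**Table 1.** The term added to the sequential regret bound. Here $\Lambda=\ln(T/Q)$, and run times lie in $[1,D]$ in the last two rows.

| | SE | Matérn |
|---|---|---|
| GP-BTS, in-order completion (Takeno and Iwazaki, 2026) | $O(Q\ln^{d+1}Q)$ | $\widetilde O\big(Q^{\frac{2\nu+d}{2\nu}}\big)$ |
| Lower bound (Theorem 4.2) | $\Omega(Q\min\{\ln D,\Lambda\})$ | $\Omega(Q\min\{\ln D,\Lambda^2/\ln\Lambda\})$ |
| Upper bound (Theorem 4.3) | $O(Q\min\{\ln D,\Lambda\ln\Lambda\})$ | $O(Q\min\{\ln D,\Lambda^2/\ln\Lambda\})$ |

### 1.1 Related work

**Parallel and delayed GP bandits.** Desautels et al. (2014) obtained an additive cost of parallelism by using an initial phase of uncertainty sampling, which Takeno and Iwazaki (2026) removed for GP-BTS. Kandasamy et al. (2018) treat random run times, and Vakili et al. (2023) obtain an additive cost for random delays. In these analyses, the timing of a result is independent of its noise. We know of no earlier minimax characterization for workers whose run times depend on their results.

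**Reward-dependent delays.** The closest models are those of Lancewicki et al. (2021) for finitely many arms and Schlisselberg et al. (2026) for linear bandits. There, a delay is a number of rounds drawn jointly with the reward, and the penalty is linear in a quantile or the mean of the delay. We borrow two ideas from this literature. One is to hide informative outcomes behind long delays. The other is to fix a test sample and wait until nearly all of it returns. In our model, the number of rounds a job takes depends on what the other workers are doing. The algorithm can exploit this, which makes the dependence on $D$ logarithmic.

**Asynchronous computation.** The bias of results that finish first is classical in parallel simulation (Heidelberger, 1988). Our repeated halving of a set of unresolved tasks follows the Write-All problem in distributed computing (Buss et al., 1996). Here the halving is realized by fixed run time distributions instead of an adaptive scheduler, and it is combined across many scales of the objective.

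**Regret lower bound.** Scarlett et al. (2017) proved the sequential lower bounds by hiding a small bump among many locations. We also use bumps, but our instances hide them through timing.

## 2 Preliminaries

### 2.1 Problem statement

We maximize $f$ over $\mathcal X=[0,1]^d$. An *instance* specifies, for each $x\in\mathcal X$, a joint distribution of a result $y\sim\mathcal N(f(x),R^2)$ and a run time $\tau\in[1,D]$. We allow $D=\infty$, meaning that run times are finite but unrestricted.

Job $t$ starts at time $s_t$ with an input $x_t$ chosen by the algorithm, and draws a fresh pair $(y_t,\tau_t)$. The first $Q+1$ jobs start at time $0$. When a job finishes, its pair is revealed and the next job starts immediately. Simultaneous completions are processed one at a time in order of index. Workers do not idle, and jobs are not cancelled.

If all run times are equal, then $x_t$ is chosen from the first $t-Q-1$ results, as in Takeno and Iwazaki (2026).

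**Regret.** Define

$$R_T=\sum_{t=1}^T\big(\max_{\mathcal X}f-f(x_t)\big),\qquad \mathcal R^*(T,Q,D)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[R_T].$$

Algorithms may be randomized and may know $T,Q,D$ and the parameters below.

### 2.2 Regularity assumptions

**Assumption 2.1.** The kernel $k$ is either the SE kernel $\exp(-\|x-x'\|^2/(2\ell^2))$ or the Matérn kernel with smoothness $\nu>0$, lengthscale $\ell$ and $k(x,x)=1$. The objective lies in the reproducing kernel Hilbert space $\mathcal H_k$, with $\|f\|_{\mathcal H_k}\le B$.

For Matérn kernels, $\mathcal H_k$ consists of the restrictions to $\mathcal X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10).

Positive constants $c,C$ depend only on $d,\nu,\ell,B,R$ and may change between lines. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\ln T$. Throughout, $Q\ge1$, and both $T/Q$ and $D$ exceed a sufficiently large constant. Upper bounds extend to smaller $D$ by monotonicity.

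We write $\Lambda=\ln(T/Q)$, $[n]=\{1,\dots,n\}$, $x^{(1)}$ for the first coordinate of $x$, and $e_1$ for the first unit vector. Set $\alpha=1/2$ for the SE kernel and $\alpha=\nu/(2\nu+d)$ for Matérn kernels. Every sequential algorithm has worst-case regret $\Omega(T^{1-\alpha})$ (Scarlett et al., 2017). Taking unit run times shows that $\mathcal R^*\ge cT^{1-\alpha}$ as well.

## 3 GP-BTS

### 3.1 Algorithm

Fix a regularization parameter $\lambda>0$, on which constants concerning GP-BTS may also depend. Let $\mu_n$ and $\sigma_n^2$ be the GP posterior mean and variance after $n$ observations with model noise variance $\lambda^2$. For $n\le0$ they denote the prior. The maximum information gain is

$$\gamma_n=\tfrac12\sup_{x_1,\dots,x_n}\ln\det(I+\lambda^{-2}K_n),$$

where $K_n$ is the kernel matrix. For the SE kernel, $\gamma_T=O(\ln^{d+1}T)$.

GP-BTS draws $g_t$ from the posterior given the finished jobs, with its covariance multiplied by $\beta_t$, and chooses $x_t\in\arg\max_{\mathcal X_t}g_t$. We use the parameters of Takeno and Iwazaki (2026):

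$$\beta_t^{1/2}=B+\frac R\lambda\sqrt{2\gamma_t+4\ln t},$$

and $\mathcal X_t\subset\mathcal X$ has $O(t^{2d})$ points and covering radius $O(t^{-2})$. As in their analysis, we take $\nu>1$ when discussing GP-BTS.

### 3.2 Existing regret analysis

Their analysis rests on the following lemma, which we also use.

**Lemma 3.1** (Takeno and Iwazaki, 2026, Lemma 4.2). *For any $x_1,\dots,x_T$, let $\mathcal T=\{t:\sigma^2_{t-Q-1}(x_t)\ge\lambda^2/Q\}$. Then $|\mathcal T|\le6Q\gamma_T+Q$ and $\sum_{t\notin\mathcal T}\sigma^2_{t-Q-1}(x_t)\le8\lambda^2\gamma_T$.*

For in-order completion, their Theorem 4.3 gives

$$\mathbb E[R_T]=O\big(\overline T^{(Q)}+\gamma_T\sqrt{T\ln T}\big),\tag{1}$$

where $\overline T^{(Q)}$ is bounded as in the first row of Table 1.

## 4 Regret analysis for asynchronous workers

### 4.1 Regret lower bound

Two Gaussian distributions with close means overlap almost entirely. We let outcomes in the overlap finish quickly and make the remaining outcomes slow. Using a nested family of overlaps, we can release information about $f$ on a prescribed timetable.

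Let $(f_\theta)_{\theta\in\Theta}$ be a finite family satisfying Assumption 2.1. Let $\Pi_0,\dots,\Pi_M$ be partitions of $\Theta$, each refining the previous one, such that $\Pi_M$ consists of singletons. Write $S_q(\theta)$ for the part of $\Pi_q$ containing $\theta$, and put

$$o_q(x)=\max_{\theta',\theta''\in S_q(\theta)}\big(f_{\theta'}(x)-f_{\theta''}(x)\big),$$

suppressing the dependence on $\theta$. Set $w_0=1$ and $w_r=8^rT/Q$ for $r\in[M]$. The *epoch* of job $t$ is $\rho_t=|\{r\in[M]:w_r\le s_t\}|$.

**Lemma 4.1.** *There are instances with objectives $f_\theta$ and run times in $\{w_0,\dots,w_M\}$ such that the following hold for every algorithm.*

*(a) For $r<M$, the measure $\Pr_\theta(\rho_t=r,\ x_t\in\cdot\,)$ depends on $\theta$ only through $S_r(\theta)$.*

*(b) For $n\le T$ and $r\in[M]$,*

$$RQ\,\Pr\nolimits_\theta(\rho_n\ge r)\le\mathbb E_\theta\Big[\sum_{t\le n}\mathbb 1\{\rho_t<r\}\sum_{q=0}^{r-1}8^{q+1-r}o_q(x_t)\Big].$$

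See Appendix B.1 for the proof. By (a), the algorithm learns more only when the clock advances. By (b), advancing the clock requires occupying the workers with slow jobs, and these occur only where $f$ is uncertain. We choose families in which such inputs incur regret.

**Theorem 4.2.** *Under Assumption 2.1,*

$$\mathcal R^*(T,Q,D)\ge\begin{cases}cQ\min\{\ln D,\ \Lambda\}&\text{for the SE kernel},\\ cQ\min\{\ln D,\ \Lambda^2/\ln\Lambda\}&\text{for Matérn kernels}.\end{cases}$$

For the SE kernel, each epoch reveals one bit of the maximizer and costs $\Omega(Q)$. For Matérn kernels, we use about $\Lambda/\ln\Lambda$ suboptimal regions with well-separated gaps. Any of them might contain a bump, and ruling out the bump in one region takes about $\Lambda$ epochs. The regions cannot share this cost, because a region with a large gap must be cleared before the next one can produce many slow jobs. See Appendix B.2 for the proof.

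### 4.2 Regret upper bound

**Theorem 4.3.** *Under Assumption 2.1,*

$$\mathcal R^*(T,Q,D)\le\widetilde O(T^{1-\alpha})+\begin{cases}CQ\min\{\ln D,\ \Lambda\ln\Lambda\}&\text{for the SE kernel},\\ CQ\min\{\ln D,\ \Lambda^2/\ln\Lambda\}&\text{for Matérn kernels}.\end{cases}$$

*The bounds that do not involve $D$ also hold if an adversary who sees all results chooses the order of completion.*

The $Q\ln D$ bound comes from phased elimination with a particular way of waiting. Free workers are sent to an input whose jobs have proved slow. Its probability of a slow job is at least proportional to its regret, so doubling the waiting time costs only $O(Q)$.

For unrestricted run times, resolving every input at one accuracy before moving to the next would give $Q\Lambda^2$ for Matérn kernels. We save a factor $\ln\Lambda$ by letting a small fraction of the inputs fall behind. This is costly only when all near-optimal inputs fall behind. In that case the near-optimal set shrinks sharply, which can happen only a few times. See Appendices B.3 and B.4 for the proof.

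Consequently, for Matérn kernels,

$$\mathcal R^*(T,Q,D)=\widetilde\Theta\big(T^{\frac{\nu+d}{2\nu+d}}\big)+\Theta\big(Q\min\{\ln D,\ \Lambda^2/\ln\Lambda\}\big).$$

For example, let $T=Q^s$ with fixed $1<s<(2\nu+d)/(\nu+d)$. The minimax regret is then $\Theta(Q)$ for constant $D$, $\Theta(Q\ln Q)$ for $D=Q^{\Theta(1)}$, and $\Theta(Q\ln^2Q/\ln\ln Q)$ for $D=\infty$.

### 4.3 Regret lower bound for GP-BTS

**Theorem 4.4.** *Suppose that $Q\ge C\gamma_T^3\ln T$ and $T\ge CQ\gamma_T$ for a sufficiently large $C$. There is an instance satisfying Assumption 2.1, with run times in $\{1,2T/Q\}$, on which GP-BTS has*

$$\mathbb E[R_T]\ge cT/\gamma_T.$$

*In this instance, a job is slow exactly when its result exceeds an input-dependent threshold.*

The fast results describe a different smooth function. GP-BTS concentrates near the maximizer of that function and starts too few slow jobs to discover its error. See Appendix B.5 for the proof.

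For the SE kernel, this regret is $\widetilde\Omega(QD)$ with $D=2T/Q$. At $T=Q^{3/2}$, it is $\widetilde\Omega(Q^{3/2})$. By comparison, the right side of (1) is $\widetilde O(Q)$ and the minimax regret is $\Theta(Q\ln Q)$. There is no contradiction with (1), since jobs finish out of order.

## 5 Conclusion and future work

We showed that parallelism has an additive cost in GP bandits even when run times depend on results. Suitable algorithms make this cost nearly linear in $Q$, but no algorithm makes it linear for all run times. GP-BTS can be polynomially worse than optimal.

**Discussion and future work.**

- **The SE kernel with very long run times.** When $D$ is superpolynomial in $T/Q$, our bounds leave a gap of up to $\ln\Lambda$.
- **Other noise distributions.** The lower bounds use Gaussian noise, so they apply to the sub-Gaussian class of Takeno and Iwazaki. The upper bounds are proved only for Gaussian noise.
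- **Practical algorithms.** Our upper bounds use elimination on a fine grid. It is open whether a version of GP-BTS that accounts for unfinished jobs attains the same rates.

## A Auxiliary lemmas

Put $\varepsilon_j=B2^{-j}$ for $j\in\mathbb Z$. For $j\ge1$, put $N_j=2^{jd/\nu}$ for Matérn kernels and $N_j=j^{2d}$ for the SE kernel.

**Lemma A.1.** *There is $c_1>0$ with the following property. For every $j\ge1$, every finite $A\subset\mathcal X$ can be partitioned into cells $U$ with designs $Z_U\subset U$ such that:*

- *$\sum_U|Z_U|\le CN_j$, and $|Z_U|\le C$ for Matérn kernels;*
- *estimates of $f$ on $Z_U$ with error at most $c_1\varepsilon_j$ yield estimates on $U$ with error at most $\varepsilon_j$.*

*Proof.* It suffices to find a constant $C_1$ such that

$$\max_U|g|\le C_1\max_{Z_U}|g|+\varepsilon_j/2\qquad\text{whenever }\|g\|_{\mathcal H_k}\le2B.\tag{2}$$

Indeed, take $c_1=1/(4C_1)$, choose any $\hat f$ of norm at most $B$ within $c_1\varepsilon_j$ of the estimates, and apply (2) to $\hat f-f$.

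For an $n$-dimensional space of functions on $U$, choose $n$ points $Z$ maximizing the absolute determinant of the evaluation matrix. Cramer's rule gives $\max_U|P|\le n\max_Z|P|$ for every $P$ in the space. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

*Matérn kernels.* Let $q=\lfloor\nu\rfloor$, and consider a cube of side $h\le1$ centered at $x_0$. Extend $g$ to $\mathbb R^d$ with bounded Sobolev norm. In its Fourier integral, replace $e^{i\xi\cdot(x-x_0)}$ by its Taylor polynomial of degree $q$ if $\|\xi\|\le1/h$, and by zero otherwise. By Cauchy–Schwarz, the resulting polynomial approximates $g$ on the cube within

$$C\Big(\int(1+\|\xi\|^2)^{-\nu-d/2}\min\{1,(h\|\xi\|)^{2q+2}\}\,d\xi\Big)^{1/2}\le Ch^\nu.$$

Partition $A$ by cubes of side $h=c2^{-j/\nu}$, and let $Z_U$ be a spanner for polynomials of degree at most $q$ restricted to $U$. For small $c$, this gives (2).

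*SE kernel.* Take $U=A$. Unit directional derivatives of $g$ of order $q$ are at most $2B\ell^{-q}\sqrt{2^qq!}$, by the reproducing property. Hence a Taylor polynomial $P$ of degree $q\le Cj$ approximates $g$ on $\mathcal X$ within $\varepsilon_j/6$.

Choose an integer $s\le Cj$ with $(qs+1)^d\le2^s$, and let $Z_U$ be a spanner for polynomials of degree at most $qs$. Applying the spanner inequality to $P^s$, as in Bloom et al. (2012), gives $\max_U|P|\le2\max_{Z_U}|P|$. This proves (2) with $C_1=2$ and $|Z_U|\le Cj^{2d}$. ∎

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $c_2>0$ so small that $\pi_j=c_22^{-j}$ satisfies $\Phi(c_1\varepsilon_j/R)\ge\frac12+2\pi_j$ for all $j\ge1$. Set $n_j=\lceil6\pi_j^{-2}\ln T\rceil$.

**Lemma A.2.** *Fix $z\in\mathcal X$, $w>0$ and $n\ge n_j$. With probability at least $1-3T^{-3}$, $n$ independent jobs at $z$ satisfy both of the following.*

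*(i) After deleting any set of at most $\pi_jn$ results, the median of the rest is within $c_1\varepsilon_j$ of $f(z)$.*

*(ii) If more than $\pi_jn$ run times exceed $w$, then $\Pr_z(\tau>w)\ge\pi_j/2$.*

*Proof.* Consider the events $y\le f(z)+c_1\varepsilon_j$, $y\ge f(z)-c_1\varepsilon_j$ and $\tau\le w$. By Hoeffding's inequality, the empirical frequency of each falls more than $\pi_j/2$ below its probability with probability at most $T^{-3}$. Outside these three events, more than $n/2$ results satisfy each of the first two inequalities even after the deletion, which gives (i). The third frequency gives (ii). ∎

## B Proofs

### B.1 Proof of Lemma 4.1

Fix $\theta$ and $x$. Let $m_q(y)$ be the minimum over $\theta'\in S_q(\theta)$ of the density of $\mathcal N(f_{\theta'}(x),R^2)$ at $y$, and let $m_{-1}=0$. The functions $m_q$ are nondecreasing in $q$, and $m_M$ is the density of $\mathcal N(f_\theta(x),R^2)$.

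A job at $x$ draws a result $y$ and a class $\kappa\in\{0,\dots,M\}$ with joint density $m_\kappa(y)-m_{\kappa-1}(y)$. Its run time is $w_\kappa$. The result has the required Gaussian marginal.

The minimum defining $m_q$ is attained at one of the two extreme means. Therefore

$$\Pr\nolimits_\theta(\kappa>q\mid x)=1-\int m_q=2\Phi\Big(\frac{o_q(x)}{2R}\Big)-1\le\frac{o_q(x)}{2R}.\tag{3}$$

(a) Censor each job by replacing $(y,\kappa)$ with a blank symbol if $\kappa>r$. Its censored law is determined by $m_0,\dots,m_r$, and hence by $S_r(\theta)$. No censored job finishes before $w_{r+1}$. Thus the law of the entire history strictly before $w_{r+1}$ depends only on $S_r(\theta)$. Since $\rho_t=r$ implies $s_t<w_{r+1}$, the claim follows.

(b) If $\rho_n\ge r$, the jobs $t\le n$ with $\rho_t<r$ keep all workers busy during $[0,w_r)$. Hence

$$\sum_{t\le n}\mathbb 1\{\rho_t<r\}\min\{1,\tau_t/w_r\}\ge Q+1.$$

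Jobs of class $0$ contribute at most $T/w_r\le Q/8$ in total. A job of class $\kappa\ge1$ contributes

$$\min\{1,8^{\kappa-r}\}\le\sum_{q=0}^{r-1}8^{q+1-r}\mathbb 1\{\kappa>q\}.$$

So the latter contributions sum to at least $Q/2$ on $\{\rho_n\ge r\}$. Both $x_t$ and $\rho_t$ are determined before the class of job $t$ is drawn. Taking expectations and using (3) proves (b). ∎

### B.2 Proof of Theorem 4.2

Let $F=\Lambda$ for the SE kernel and $F=\Lambda^2/\ln\Lambda$ for Matérn kernels. We prove a lower bound $cQF$ using run times at most $e^{CF}$. If $\ln D<CF$, apply this result at the largest horizon $T'\le T$ whose corresponding value satisfies $CF'\le\ln D$. Since $R_T\ge R_{T'}$ and $F'\ge c\ln D$, the theorem follows.

**SE kernel.** Take $M=\lfloor\Lambda/2\rfloor$, so that $w_M\le e^{3\Lambda}$. Draw $\theta$ uniformly from $\{0,1\}^M$, and set

$$z_\theta=\sum_{r=1}^M\theta_r2^{-r},\qquad f_\theta=B\,k(\cdot,z_\theta e_1).$$

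Let $\Pi_q$ record the first $q$ bits. With $u_t=|x_t^{(1)}-z_\theta|$, job $t$ has regret at least $cu_t^2$.

By Lemma 4.1(a), given $x_t$ and $\rho_t=r<M$, the bit $\theta_{r+1}$ is uniform and independent of the other bits. Therefore

$$\mathbb E[u_t^2]\ge\tfrac1{16}\,\mathbb E\big[4^{-\rho_t}\mathbb 1\{\rho_t<M\}\big].\tag{4}$$

As $T4^{-M}\ge QM$, this gives $\mathbb E[R_T]\ge cQM\Pr(\rho_T<M)$.

The centers in a part of $\Pi_q$ lie in an interval of length $2^{-q}$, and $|\partial_zk(x,ze_1)|\le\ell^{-2}|x^{(1)}-z|$. Thus $o_q(x_t)\le C2^{-q}(u_t+2^{-q})$. Summing geometric series gives

$$\sum_{r=\rho_t+1}^{M}\ \sum_{q<r}8^{q+1-r}o_q(x_t)\le C\big(u_t^2+4^{-\rho_t}\mathbb 1\{\rho_t<M\}\big).$$

Sum Lemma 4.1(b) over $r\in[M]$ with $n=T$, and apply (4). We obtain $\mathbb E[R_T]\ge cQM\Pr(\rho_T=M)$. The two bounds together give $\mathbb E[R_T]\ge cQM$.

**Matérn kernels: construction.** Let $p=\lceil2\nu\rceil$, let $a>0$ be a small constant, and set

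$$m=\Big\lfloor\frac{\Lambda}{12p\ln\Lambda}\Big\rfloor,\quad b=\Big\lfloor\frac\Lambda{4p}\Big\rfloor,\quad M=mb,\quad u_j=e^{-\Lambda/(4p)}\Lambda^{-3j},\quad\Delta_j=au_j^p.$$

Then $M=\Theta(F)$ and $w_M\le e^{CF}$. The base objective is $f_0(x)=-a(x^{(1)})^p$, whose maximum is $0$.

For $j\in[m]$, the $j$-th slab is $\{u_j\le x^{(1)}\le2u_j\}$. On it, $-2^p\Delta_j\le f_0\le-\Delta_j$. The slabs are disjoint. Since $2^{b+1}u_j\le1$, slab $j$ contains $2^b$ disjoint open balls of radius $u_j^2$ centered on the first axis. Label them by $i\in\{0,1\}^b$ and call their centers $z_{j,i}$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in the open unit ball with $\psi(0)=1$, and put

$$f_{j,i}(x)=f_0(x)+(2^p+1)\Delta_j\,\psi\big((x-z_{j,i})/u_j^2\big).$$

For $h\le1$, the Sobolev norm of $\psi(\cdot/h)$ is at most $Ch^{-\nu}$. The bump therefore has norm at most $Cau_j^{p-2\nu}\le Ca$. Also, $f_0$ has a smooth compactly supported extension of norm at most $Ca$. So all these objectives satisfy Assumption 2.1 for small $a$.

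Under $f_0$, an input in slab $j$ has regret at least $\Delta_j$. Under $f_{j,i}$, every input outside ball $(j,i)$ has regret at least $\Delta_j$.

Let $\Theta=[m+1]\times\{0,1\}^M$. For $\theta=(j,\omega)$, split $\omega$ into consecutive blocks $i_1,\dots,i_m$ of $b$ bits. Set $f_\theta=f_{j,i_j}$ if $j\le m$, and $f_\theta=f_0$ otherwise. Let $\Pi_q$ record the first $q$ bits of $\omega$ and the number $\min\{j,\lfloor q/b\rfloor+1\}$.

Draw $\omega$ uniformly. Write $\Pr_j$ for the resulting law with first coordinate $j\le m$, and $\Pr_0$ for the law with first coordinate $m+1$. Define deadlines $T_j=\lceil Q\Lambda^2/\Delta_j\rceil$. Since $\Delta_m\ge ae^{-\Lambda/2}$ and $\Delta_{j+1}\le\Lambda^{-3}\Delta_j$,

$$T_j\le T,\qquad T_j\Delta_{j+1}\le2Q/\Lambda.\tag{5}$$

**Case 1: $\Pr_0(\rho_{T_j}<jb)\ge1/2$ for some $j\in[m]$.** The parameters $(j,\omega)$ and $(m+1,\omega)$ lie in the same part of $\Pi_{jb-1}$. Flipping bit $jb$ of $\omega$ also preserves this part, while moving the bump to a disjoint ball. By Lemma 4.1(a), for every $t\le T_j$,

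$$\Pr\nolimits_j\big(x_t\notin\text{ball }(j,i_j)\big)\ge\tfrac12\Pr\nolimits_0(\rho_t<jb)\ge\tfrac14.$$

Hence $\mathbb E_j[R_T]\ge T_j\Delta_j/4\ge Q\Lambda^2/4$.

**Case 2: $\Pr_0(\rho_{T_j}\ge jb)>1/2$ for all $j\in[m]$.** Under $\Pr_0$, the function $o_q$ vanishes outside the balls. On ball $(j,i)$ it is at most $C\Delta_j$, and it vanishes unless $q<jb$ and $i$ is consistent with the first $q$ bits of $\omega$. Below, sums over $t$ include only jobs whose input lies in a ball, and $j_t$ denotes its slab.

For $(j-1)b<r\le jb$, apply Lemma 4.1(b) with $n=T_j$ and average over $\omega$. The left side is at least $RQ/2$. By (5), jobs with $j_t>j$ contribute at most $CT_j\Delta_{j+1}\le RQ/4$ to the right side. The remaining jobs satisfy $r>(j_t-1)b$. Summing over $r\in[M]$, and writing $r_t=\max\{\rho_t,(j_t-1)b\}$, we get

$$\frac{RQM}4\le\mathbb E_0\Big[\sum_{t\le T}\ \sum_{r=r_t+1}^{M}\ \sum_{q<r}8^{q+1-r}o_q(x_t)\Big].\tag{6}$$

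Given $x_t$ and $\rho_t$, the bits after position $\rho_t$ are independent and uniform by Lemma 4.1(a). For $q>r_t$, the value $o_q(x_t)$ can be nonzero only if bits $r_t+1,\dots,q$ lie in block $j_t$ and match the label of the ball containing $x_t$. Consequently,

$$\mathbb E_0[o_q(x_t)\mid x_t,\rho_t]\le C\Delta_{j_t}2^{r_t-q}.$$

This inequality is trivial for $q\le r_t$. Finally,

$$\sum_{r>r_t}\sum_{q<r}8^{q+1-r}2^{r_t-q}=\sum_{r>r_t}2^{r_t+1-r}\sum_{q<r}4^{q+1-r}\le\frac83.$$

So (6) gives $RQM/4\le C\,\mathbb E_0[\sum_t\Delta_{j_t}]\le C\,\mathbb E_0[R_T]$.

In either case, some instance has expected regret at least $cQF$. ∎

### B.3 Proof of Theorem 4.3: the bound $Q\ln D$

**Common setup.** Let $J=\lfloor\log_2\min\{T/Q,T^\alpha\}\rfloor$ and $S=N_J2^J\ln T$. Then

$$J\le C\Lambda,\qquad S=\widetilde O(T^{1-\alpha}),\qquad T2^{-J}\le2(Q+T^{1-\alpha}).\tag{7}$$

We have $|f(x)-f(x')|\le B\sqrt{2-2k(x,x')}\le C\|x-x'\|^c$. Hence there is a grid $G$ with $\ln|G|\le CJ$ whose best point $x^\circ$ is $\varepsilon_J$-optimal. By (7), it suffices to bound regret measured by $\Delta(x)=f(x^\circ)-f(x)$.

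A *test* is a group of jobs at one input, with its parameters fixed before the jobs start. There are at most $T$ tests. We work on the event that Lemma A.2 holds for all of them, since its complement contributes $O(1/T)$ to the expected regret. Every algorithm stops once it has started $T$ jobs.

*Phased elimination* starts with $A_1=G$. At level $j\in[J]$, it estimates $f$ within $c_1\varepsilon_j$ on the union $Z_j$ of the designs for $A_j$ from Lemma A.1. It extends these estimates to $\hat f$ on $A_j$ and keeps

$$A_{j+1}=\{x\in A_j:\hat f(x)\ge\max_{A_j}\hat f-2\varepsilon_j\}.$$

Inductively, $x^\circ\in A_j$ and $\Delta\le4\varepsilon_{j-1}$ on $A_j$. After level $J$, it queries any point of $A_{J+1}$, at total regret $O(T2^{-J})$. It remains to obtain the estimates on $Z_j$.

**Algorithm.** We may assume $\ln D\le\Lambda^2$, since otherwise Appendix B.4 gives the smaller bound. Maintain a waiting time $w$, initially $1$, and a *parking input* $z^\dagger\in G$, initially arbitrary. Both carry over between levels. At a level $j>\log_2D$, instead set $w=D$ and take any $z^\dagger\in A_j$. A *trial* at level $j$ proceeds as follows.

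1. Start $n_j$ test jobs at each $z\in Z_j$. Let $s$ be the last start time.
2. Give every further job that starts by time $s+w$ the input $z^\dagger$. Call these *parking jobs*.
3. If some $z\in Z_j$ has more than $\pi_jn_j$ test jobs with run time exceeding $w$, set $z^\dagger=z$, double $w$, and repeat the trial with new jobs.
4. Otherwise, estimate each $f(z)$ by the median of its finished test jobs, and complete the level.

Step 3 is carried out after time $s+w$, so its condition is observable. The estimates in Step 4 are accurate by Lemma A.2(i).

**Analysis.** A trial is repeated only if $w<D$, so there are at most $\lceil\log_2D\rceil$ repetitions in total. The test jobs of one trial cost at most $CN_jn_j\varepsilon_{j-1}\le CS$. Their total cost is $\widetilde O(T^{1-\alpha})$.

At levels $j\le\log_2D$, we have the invariant

$$\Delta(z^\dagger)\le C\Pr\nolimits_{z^\dagger}(\tau>w/2).\tag{8}$$

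It holds initially because $\tau\ge1$. After an update at level $j$, the probability is at least $\pi_j/2$ by Lemma A.2(ii), while $\Delta(z^\dagger)\le4\varepsilon_{j-1}$.

By (8), the expected regret of parking jobs at these levels is at most $C$ times the expected number of them with run time exceeding the current $w/2$. Each worker starts at most two such jobs during $[s,s+w]$. There are $O(\ln D)$ trials at these levels, so their parking regret is $O(Q\ln D)$.

At a level $j>\log_2D$, there is one trial, with at most $(Q+1)(D+1)$ parking jobs. They cost $O(QD2^{-j})$, and these costs sum to $O(Q)$. ∎

### B.4 Proof of Theorem 4.3: the bounds without $D$

We keep the common setup. The only fact about completion order that we use is that at most $Q$ earlier jobs are unfinished when a new input is chosen.

**Rounds.** A *task* consists of at most $C$ inputs, a level $j$ and a weight $p$. A *round* takes tasks whose weights sum to $1$. For each task, it starts

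$$n=n_j+\lceil2Qp/\pi_j\rceil$$

jobs at each of its inputs. The round is assessed when the next input must be chosen. A task *succeeds* if each of its inputs has at most $\pi_jn$ unfinished jobs from this round. Its medians then have error at most $c_1\varepsilon_j$.

A failed task has more than $2Qp$ unfinished jobs. Hence **the failed tasks have total weight less than $1/2$**.

**SE kernel.** At level $j$ of phased elimination, make each point of $Z_j$ a task. Run rounds with equal weights on the tasks that have not yet succeeded. All tasks succeed within $1+\log_2|Z_j|=O(\ln J)$ rounds. Each round starts $O(N_jn_j+2^jQ)$ jobs and so costs $O(S+Q)$. The total is $O((S+Q)J\ln J)$, and (7) gives the claim.

**Matérn kernels: algorithm.** Set

$$b=\lceil\tfrac12\log_2J\rceil,\qquad K=\lceil b^{-1}\log_2(2|G|)\rceil,\qquad H=2^K.$$

Then $H^b\ge2|G|$ and $K=O(J/\ln J)$.

Each $x\in G$ has a level $j(x)$ and an estimate $\hat f(x)$, both initially $0$. Let $L$ be the largest value of $\hat f(x)-\varepsilon_{j(x)}$ seen so far. All points start active.

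The algorithm has stages $i=1,\dots,J$. In stage $i$, an active point has *mass* $H^{i-j(x)}$ if $j(x)<i$, and all other points have mass zero. The stage repeats the following steps $5K$ times, stopping early if the total mass is zero.

1. For each $j\in[i]$, apply Lemma A.1 at accuracy $\varepsilon_j$ to the active points with $j(x)=j-1$. Each cell's design becomes a task of level $j$, weighted by the cell's share of the total mass.
2. Run one round. On each successful cell, update $\hat f$ and increase $j(x)$ by one.
3. Update $L$, and deactivate the points with $\hat f(x)+\varepsilon_{j(x)}<L$.

After stage $J$, the algorithm queries any active point.

We always have $|\hat f(x)-f(x)|\le\varepsilon_{j(x)}$. It follows that $x^\circ$ stays active, that inactive points satisfy $f(x)<L$, and that

$$|f(x)-L|\le2\varepsilon_{j(x)}\qquad\text{for active }x.\tag{9}$$

**No point falls far behind.** At the start of stage $i$, let $W_i$ be the total mass, $a_i$ the number of active points, and $\Gamma_i=f(x^\circ)-L$. The index $i=J+1$ refers to the state after stage $J$.

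A round multiplies the total mass by at most $\frac12+\frac1{2H}\le\frac34$, and $(3/4)^{5K}\le H^{-2}$. Thus $W_1=Ha_1$ and $W_{i+1}\le W_i/H+Ha_{i+1}$. Consequently,

$$W_i\le H\sum_{s=1}^iH^{s-i}a_s\le2H|G|\le H^{b+1}.\tag{10}$$

Every active point at the start of stage $i$ therefore has $j(x)\ge i-b-1$. By (9),

$$\Gamma_i\le2\varepsilon_{i-b-1},\qquad\Delta(x)\le\varepsilon_{i-b-3}\quad\text{for active }x.\tag{11}$$

**Few stages are bad.** Call stage $i$ *bad* if $\Gamma_i>9\varepsilon_i$. For $i\in\mathbb Z$, let $V_i=|\{x\in G:\Delta(x)\le\varepsilon_i\}|$. This sequence is nonincreasing and lies in $[1,|G|]$.

By (11), $a_s\le V_{s-b-3}$. Splitting the sum in (10) at $s=i-b$ gives

$$W_i\le H\big(2V_{i-2b-3}+2H^{-b}|G|\big)\le3HV_{i-2b-3}.$$

At the start of a bad stage, every point counted by $V_i$ has $f(x)-L>8\varepsilon_i$. It is therefore active, and (9) forces $j(x)\le i-3$. Hence $W_i\ge H^3V_i$, and

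$$V_{i-2b-3}/V_i\ge H^2/3\ge H^{1/3}.$$

These ratios are at least $1$ for all stages. Their product over $i\in[J]$ telescopes to at most $|G|^{2b+3}\le H^{b(2b+3)}$. So there are at most $3b(2b+3)$ bad stages.

**Regret.** Consider a round in stage $i$, and let $P_j$ be the total weight of its tasks of level $j$. These tasks start at most

$$C(N_jn_j+2^jQP_j)\le C2^j(2^{j-J}S+QP_j)$$

jobs. By (9) and the monotonicity of $L$, each costs at most $\Gamma_i+2\varepsilon_{j-1}$. Summing over $j\le i$, the round costs at most $C(S+Q)(1+2^i\Gamma_i)$.

The last factor is $O(1)$ unless the stage is bad, and it is always $O(2^b)$ by (11). All stages together thus cost

$$O\big((S+Q)K(J+b^22^b)\big)=O\big((S+Q)J^2/\ln J\big).$$

By (11), the remaining jobs cost $O(\sqrt J\,T2^{-J})$. Applying (7) completes the proof. ∎

### B.5 Proof of Theorem 4.4

**Construction.** Let $a=c_0/\gamma_T$ for a small constant $c_0>0$, and define

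$$f_0(x)=ae^{-\|x\|^2/(2\ell^2)},\qquad\delta(x)=2e^{1/(2\ell^2)}(x^{(1)})^4f_0(x),\qquad f=f_0+\delta.$$

A polynomial times $e^{-\|x\|^2/(2\ell^2)}$ lies in every Sobolev space. It also lies in the SE space, being a linear combination of derivatives of the kernel. So $f_0$ and $f$ have norm at most $Ca\le B$.

Put $u=a-f_0\in[0,a]$. Since $u(x)\ge ca\|x\|^2$ and $f(e_1)\ge2a$,

$$\delta(x)\le Cu(x)^2/a,\qquad\max f-f(x)\ge a-\delta(x).\tag{12}$$

For small $c_0$, there is $z(x)\in[1,\infty]$ with $R\varphi(z(x))/\Phi(z(x))=\delta(x)$. A job is *slow*, with run time $2T/Q$, if $y>f(x)+Rz(x)$. Otherwise it is *fast*, with run time $1$. Since $1-\Phi(z)\le\varphi(z)$ for $z\ge1$, a job is slow with probability at most $\min\{1/2,\delta(x)/R\}$.

Conditioned on being fast, the result has mean $f(x)-\delta(x)=f_0(x)$, and its centered noise is $R$-sub-Gaussian. To see the latter, note that a standard normal truncated above at $z$ has log moment generating function $s^2/2+\ln\Phi(z-s)-\ln\Phi(z)$. Its second derivative is at most $1$, because $\ln\Phi$ is concave.

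**The data seen by GP-BTS.** Let $n$ be the first index at which at least $Q/2$ of the jobs started are slow, or $T$ if that is smaller. The event $\{t\le n\}$ is determined by jobs $1,\dots,t-1$.

For $t\le n$, more than $Q/2$ workers have run only fast jobs before $s_t$. Hence $s_t<2T/Q$, and no slow job has finished. The data available to job $t$ are therefore an initial segment of the fast jobs, missing at most $Q$ earlier fast jobs. Write $\mu_{(t)}$ and $\sigma_{(t)}$ for the corresponding posterior mean and standard deviation.

We use the confidence bound of Abbasi-Yadkori (2013, Theorem 3.11), in the form of Takeno and Iwazaki (2026, Lemma A.3). For predictable inputs and conditionally $R$-sub-Gaussian noise, with probability at least $1-\eta$,

$$|f_0(x)-\mu_i(x)|\le\Big(B+\frac R\lambda\sqrt{2\gamma_i+2\ln(1/\eta)}\Big)\sigma_i(x)\qquad\text{for all }i,x.$$

Apply this to the subsequence of fast jobs with $\eta=t^{-2}$. Except with probability $t^{-2}$, the event $t\le n$ implies $|f_0-\mu_{(t)}|\le\beta_t^{1/2}\sigma_{(t)}$ on $\mathcal X$.

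**GP-BTS concentrates near the maximizer of $f_0$.** We adapt the argument of Chowdhury and Gopalan (2017) to squared regret. Condition on jobs $1,\dots,t-1$, and suppose that $t\le n$ and the confidence bound holds.

By Gaussian tails and a union bound, there is $c_T$ with $c_T^2\le C\gamma_T\ln T$ such that

$$E_t=\{|g_t-f_0|\le c_T\sigma_{(t)}\text{ on }\mathcal X_t\}$$

has probability at least $1-T^{-2}$. Here we used $\gamma_T\ge\frac12\ln(1+T/\lambda^2)$. Also, with probability at least $1-\Phi(1)>0.15$,

$$\max_{\mathcal X_t}g_t\ge\max_{\mathcal X_t}f_0\ge a-Ct^{-2}.$$

Thus, with probability at least $0.1$, the input $x_t$ belongs to

$$Y_t=\{x\in\mathcal X_t:u(x)\le Ct^{-2}+c_T\sigma_{(t)}(x)\}.$$

Let $\bar x$ minimize $\sigma_{(t)}$ over $Y_t$, and let $v_t=\min\{a^2,c_T^2\sigma_{(t)}^2\}$. Then $v_t(\bar x)$ is at most ten times the conditional expectation of $v_t(x_t)$. On $E_t$, the inequality $g_t(x_t)\ge g_t(\bar x)$ gives

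$$u(x_t)\le Ct^{-2}+2c_T\sigma_{(t)}(\bar x)+c_T\sigma_{(t)}(x_t).$$

As $u\le a$, we get $u(x_t)^2\le C(t^{-4}+v_t(\bar x)+v_t(x_t))$ on $E_t$.

Now sum over $t$, including the failure events. Each job is fast with conditional probability at least $1/2$, so

$$\mathbb E\sum_{t\le n}u(x_t)^2\le C+C\,\mathbb E\sum_{t\le n,\ t\text{ fast}}v_t(x_t)\le C\big(a^2Q\gamma_T+\gamma_T^2\ln T\big).$$

The last step applies Lemma 3.1 to the sequence of fast jobs.

**Conclusion.** By (12),

$$\mathbb E\sum_{t\le n}\delta(x_t)\le C\big(c_0Q+c_0^{-1}\gamma_T^3\ln T\big)\le RQ/4,$$

where we first choose $c_0$ small and then use $Q\ge C\gamma_T^3\ln T$. The expected number of slow jobs among the first $n$ is therefore at most $Q/4$. Markov's inequality gives $\Pr(n=T)\ge1/2$. Using (12) once more, together with $T\ge CQ\gamma_T$,

$$\mathbb E[R_T]\ge a\,\mathbb E[n]-\frac{RQ}4\ge\frac{aT}2-\frac{RQ}4\ge\frac{c_0T}{4\gamma_T}.$$

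∎
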